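# CUR Decompositions from Perturbed Matrices: Lower Bounds, Sampling, and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the conditioning of a CUR decomposition of a rank $k$ matrix $A$ whose indices are chosen by looking only at a matrix $\tilde A$ with $\|\tilde A-A\|_2\le\eta\sigma_k(A)$, where $\eta\le 1/3$. Conditioning is measured by $\|CU^\dagger\|_2$, a constant in the perturbation bounds of Hamm and Huang. Without noise, $d\ge 2k$ of the $m$ rows can be chosen to make it $O(\sqrt{m/d})$. We show that the best randomized rule needs $\Theta(k+\eta^2\min\{m,k^2\})$ rows in the worst case to retain this order with constant probability. We also find the optimal order below this threshold, provided that $m\ge k^{1+1/L}$ for a fixed $L$ and that $d$ is at least a large constant times $k(1+\log k/\log(1/\eta))$. For $m\ge k^2$ it is $\sqrt{m/d}\,(1+\eta k/\sqrt d)$. Under the same conditions, with $d<m$, the same factor is the optimal spectral error ratio for CUR approximation of square matrices from such indices. Finally, $O(k)$ rows restore the noiseless order if each selected row of $A$ can be read before the next is chosen.

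## 1. Introduction

A CUR decomposition represents a matrix through some of its own columns $C$, some of its own rows $R$, and their intersection $U$. Often the indices have to be chosen on one matrix and used on another. The matrix at hand may be a noisy copy of the data [9], the output of a cheap simulation standing in for an expensive one [12], or the previous member of a parameter-dependent family [16]. One would like to know how much oversampling makes up for the discrepancy.

Hamm and Huang [9] provide two tools for this purpose. The first is a perturbation bound whose leading constants are $\|CU^\dagger\|$, $\|U^\dagger R\|$, and their product. The second is a stability theorem: sampling on the order of $k\log k$ rows and columns gives $A=CU^\dagger R$ even when the probabilities are computed from $\tilde A=A+E$. The constants in the latter depend on the condition number of $A$ and on a row-by-row comparison between $\tilde A$ and $A$. It is natural to hope that a better sampling scheme of about the same size would also keep $\|CU^\dagger\|$ small, assuming only that $E$ is small in norm.

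We show that there is no such scheme. For tall matrices and a fixed noise level, the sample size must be quadratic in the rank. The reason is that a perturbation of small norm can move a little weight from each of many singular directions onto the rows that carry one particular direction. Together, these contributions can cancel that direction on any small sample. When the matrix has fewer than $k^2$ rows, several layers of such cancellation can be more damaging than one. We prove matching upper bounds, and we show that feedback from the selected rows removes the obstruction.

## 2. Main Results

Let $A\in\mathbb K^{m\times n}$ have rank $k$ and compact SVD $A=W_k\Sigma_kV_k^*$. For $I\subset[m]$, set
$$
\gamma(A,I):=\sup_{0\ne u\in\mathcal R(A)}\frac{\|u\|_2}{\|u(I)\|_2}\in[1,\infty].
$$
This is finite exactly when $W_{k,I}:=W_k(I,:)$ has rank $k$, and it then equals $\|W_{k,I}^\dagger\|_2$. Put $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. By [9, Theorem 4.10 and Proposition 5.4], $A=CU^\dagger R$ if and only if $\gamma(A,I)$ and $\gamma(A^*,J)$ are finite, in which case
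$$
\|CU^\dagger\|_2=\gamma(A,I),\qquad \|U^\dagger R\|_2=\gamma(A^*,J).
$$
If $A$ is known and $d\ge2k$, then some $I$ with $|I|\le d$ has $\gamma(A,I)^2\lesssim m/d$, and this order is optimal [2, 4].

Throughout, $1\le k\le d\le m$, $n\ge k$, and $0<\eta\le1/3$. An *input* is a pair $(A,\tilde A)$ with
$$
\operatorname{rank}(A)=k,\qquad \|\tilde A-A\|_2\le\eta\,\sigma_k(A).
$$
A *selection rule with budget $d$* sees all of $\tilde A$, as well as $k$ and $\eta$, and returns a random set $I\subset[m]$ with $|I|\le d$. Its running time is unrestricted, and the indices need not be independent. The input is fixed before the rule makes its random choices.

### 2.1. A Quadratic Threshold

**Theorem 1** (Theorems 4.1 and 5.4(i)). *Every selection rule with budget $d$ has an input on which, with probability at least $3/4$,*
$$
\gamma(A,I)^2\gtrsim\frac md\left(1+\frac{\eta^2\min\{m,k^2\}}{d}\right).
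$$
*Conversely, if $d$ is at least a large universal constant times $k+\eta^2\min\{m,k^2\}$, then some rule gives $\gamma(A,I)^2\lesssim m/d$ with probability at least $9/10$ on every input.*

For example, if $\eta$ is fixed and $m\ge k^2$, then every rule using $O(k\log k)$ rows loses a factor of order at least $\sqrt{k/\log k}$ in $\|CU^\dagger\|_2$.

### 2.2. The Optimal Order Below the Threshold

For integers $j\ge0$, define
$$
\Gamma_j:=\left(\frac{k\eta^2}{d}\right)^{j}\min\left\{k,\left(\frac mk\right)^{j}\right\},\qquad \Gamma:=\max_{j\ge0}\Gamma_j .
$$
The two terms in Theorem 1 are $\Gamma_0$ and $\Gamma_1$. If $m\ge k^{1+1/L}$, then the maximum is attained at some $j\le L$, because $k\eta^2/d<1$.

**Theorem 2** (Theorems 4.1 and 5.4(ii)). *Let $L\ge1$ be an integer and $m\ge k^{1+1/L}$. Every selection rule with budget $d$ has an input on which $\gamma(A,I)^2\gtrsim_L\frac md\Gamma$ with probability at least $3/4$. If $d$ is at least a large universal constant times $k(1+\log k/\log(1/\eta))$, then some rule gives $\gamma(A,I)^2\lesssim_L\frac md\Gamma$ with probability at least $9/10$ on every input.*

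The higher terms can dominate. If $\eta$ is fixed, $m=k^{1.5}$, and $d=k^{1.1}$, then $\Gamma_1$ has order $k^{0.4}$, whereas $\Gamma_2$ has order $k^{0.8}$.

**Corollary 1** (Corollary 6.2). *Let $m=n>d$, and assume both conditions of Theorem 2. Suppose that $d$ rows and $d$ columns of $B\in\mathbb K^{n\times n}$ are chosen by looking only at $\tilde A$, where $(B_k,\tilde A)$ is an input. Then the best bound on*
$$
\min_X\|B-B(:,J)\,X\,B(I,:)\|_2\,/\,\sigma_{k+1}(B)
$$
*that can be guaranteed with probability $1/2$ is $\sqrt{n\Gamma/d}$, up to constants depending on $L$.*

### 2.3. Selection with Feedback

**Theorem 3** (Theorem 5.6). *Suppose that each selected row of $A$ may be read before the next index is chosen. If $d\ge104k$, then at most $d$ rows suffice to obtain $\gamma(A,I)^2\le468\,m/d$ with probability at least $1-e^{-d/208}$ on every input.*

### 2.4. Layout

Section 3 fixes notation. Section 4 contains the lower bound, and Section 5 constructs the selection rules. Section 6 derives the consequences for CUR decompositions and approximations, and Section 7 discusses earlier work. The Appendix proves a barrier estimate used in Section 5.

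## 3. Notations

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[m]=\{1,\dots,m\}$. Index sets have no repeated entries. We write $\mathcal R(B)$, $B^\dagger$, and $B_k$ for the range, the Moore–Penrose pseudoinverse, and the rank $k$ truncated SVD of $B$. The identity matrix is $\mathrm{Id}$, the orthogonal projection onto the coordinates in $F$ is $P_F$, and $\preceq$ is the positive semidefinite order.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. A subscript $L$ allows the constant to depend on $L$. A *Gaussian matrix* has independent real $N(0,1)$ entries.

## 4. Lower Bounds for Arbitrary Selection Rules

### 4.1. Preliminaries on Gaussian Matrices

Let $\Omega$ be a $p\times q$ Gaussian matrix. If $q\le p$, then [7, Theorem II.13] gives
$$
\mathbb P\big(\|\Omega\|_2>3\sqrt p\big)\le e^{-p/2}.\tag{4.1}
$$
If $q\ge p+2$, then $\mathbb E(\Omega\Omega^*)^{-1}=\mathrm{Id}/(q-p-1)$ [15, Section 3.2]. For fixed $v\in\mathbb R^p$, the law of $\Omega^\dagger v$ is rotation invariant. Hence, if $1\le p\le q/4$, then every coordinate $a$ satisfies
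$$
\mathbb E\,|(\Omega^\dagger v)(a)|^2=\frac{\|v\|_2^2}{q(q-p-1)}\le\frac{2\|v\|_2^2}{q^2}.\tag{4.2}
$$

### 4.2. A Layered Perturbation

Let $N=\lfloor m/k\rfloor$, and fix disjoint *blocks* $\mathcal B_1,\dots,\mathcal B_k\subset[m]$ of size $N$. Let $W_0$ be the $m\times k$ matrix whose $a$-th column is $N^{-1/2}\mathbf 1_{\mathcal B_a}$. Its columns are orthonormal.

**Theorem 4.1.** *Let $L\ge0$ be an integer, and let $I$ be any random subset of $[m]$ with $|I|\le d$. There is a real $m\times k$ matrix $Z$ with $\|Z\|_2\le\eta/2$, depending on the law of $I$ but not on its outcome, such that with probability at least $3/4$,*
$$
\gamma(W_0+Z,I)^2\gtrsim_L\frac md\,\Gamma_L .
$$

To obtain the lower bounds in Theorems 1 and 2, run the given rule on $\tilde A=[\,W_0\ \ 0\,]$ and take $A=[\,W_0+Z\ \ 0\,]$. This is an input, since $\sigma_k(A)\ge1-\eta/2>1/2$. Then apply the theorem with the index that maximizes $\Gamma_j$ over $j\le1$ or over $j\le L$, respectively.

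*Proof.* Put $t=d/k\ge1$, and note that $N/t\ge m/(2d)$. Some block contains at most $t$ elements of $I$. Therefore $Z=0$ always gives $\gamma(W_0,I)^2\ge m/(2d)$, which settles the case $L=0$.

For $L\ge1$, set
$$
\lambda=\min\{N,\lfloor(k/2)^{1/L}\rfloor\},\qquad b=12(L+1)t .
$$
Since $\min\{k,(m/k)^L\}\le2(\lambda+1)^L$, we have
$$
\Gamma_L\le2\left(\frac{\eta^2(\lambda+1)}{t}\right)^L.\tag{4.3}
$$
If $\lambda<4b$, then $\Gamma_L\lesssim_L1$, and $Z=0$ again suffices. Assume from now on that $\lambda\ge4b\ge96$.

*Step 1: a random perturbation.* Since $1+\lambda+\dots+\lambda^L\le2\lambda^L\le k$, we may choose disjoint *layers* $S_0,\dots,S_L\subset[k]$ with $|S_l|=\lambda^l$. Choose them uniformly at random, and let $\mathcal S_l=\bigcup_{a\in S_l}\mathcal B_a$.

For $l=1,\dots,L$, take independent Gaussian matrices $\Omega_l$ with rows indexed by $\mathcal S_{l-1}$ and columns indexed by $S_l$. Set
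$$
Z(\mathcal S_{l-1},S_l)=\frac{\eta}{6\sqrt{N\lambda^{l-1}}}\,\Omega_l ,
$$
and let all other entries of $Z$ vanish. These $L$ submatrices occupy disjoint rows and disjoint columns, so $\|Z\|_2$ is the largest of their norms. Because $\lambda\le N$, estimate (4.1) applies and gives
$$
\mathbb P(\|Z\|_2>\eta/2)\le\sum_{l\ge1}e^{-96^l/2}<\frac1{12}.\tag{4.4}
$$

*Step 2: cancellation on the selected rows.* Fix a deterministic set $I$ with $|I|\le d$, and put $I_l=I\cap\mathcal S_l$. Then $\mathbb E|I_l|\le t\lambda^l$. By Markov's inequality and a union bound, with probability at least $11/12$,
$$
|I_l|\le b\lambda^l\qquad(l=0,\dots,L).\tag{4.5}
$$
Condition on layers that satisfy (4.5).

We define vectors $x_l\in\mathbb R^k$ supported on $S_l$. Let $x_0$ be the coordinate vector of the single element of $S_0$. Given $x_{l-1}$, let $x_l(S_l)$ be the solution of least norm of
$$
Z(I_{l-1},S_l)\,x_l(S_l)=-(W_0x_{l-1})(I_{l-1}),\tag{4.6}
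$$
with $x_l=0$ if $I_{l-1}$ is empty. The system has $\lambda^l$ unknowns and at most $b\lambda^{l-1}\le\lambda^l/4$ equations, so it is solvable almost surely.

Let $x=x_0+\dots+x_L$ and $u=(W_0+Z)x$. By (4.6), $u$ vanishes on $I_0,\dots,I_{L-1}$. It also vanishes outside $\mathcal S_0\cup\dots\cup\mathcal S_L$, and it equals $W_0x_L$ on $\mathcal S_L$. Consequently $\|u(I)\|_2^2=\rho_L$, where
$$
\rho_l:=\|(W_0x_l)(I_l)\|_2^2=\frac1N\sum_{a\in S_l}|I\cap\mathcal B_a|\,x_l(a)^2 .
$$

*Step 3: the size of what remains.* By (4.5), $\rho_0\le b/N$. Given $\Omega_1,\dots,\Omega_{l-1}$, the right side of (4.6) is a fixed vector of squared norm $\rho_{l-1}$. Thus (4.2) and (4.5) give
$$
\mathbb E[\rho_l\mid\Omega_1,\dots,\Omega_{l-1}]\le\frac{b\lambda^l}{N}\cdot\frac{36N\lambda^{l-1}}{\eta^2}\cdot\frac{2\rho_{l-1}}{\lambda^{2l}}=\frac{72\,b}{\eta^2\lambda}\,\rho_{l-1}.
$$
Iterating and applying Markov's inequality, we find that with conditional probability at least $11/12$,
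$$
\rho_L\le\frac{12\,b}{N}\left(\frac{72\,b}{\eta^2\lambda}\right)^L .
$$
If $\|Z\|_2\le\eta/2$, then $\|u\|_2\ge\frac56\|x\|_2\ge\frac56$. Combining this with (4.3)–(4.5), we conclude that with probability at least $3/4$ over $Z$, both $\|Z\|_2\le\eta/2$ and
$$
\gamma(W_0+Z,I)^2\ge\frac{25}{36}\cdot\frac{N}{12\,b}\left(\frac{\eta^2\lambda}{72\,b}\right)^L\gtrsim_L\frac md\,\Gamma_L .
$$

This holds for each fixed $I$, and hence also for a random $I$ independent of $Z$. By Fubini's theorem, there is a fixed $Z$ for which the two inequalities hold with probability at least $3/4$ over $I$. ∎

**Remark 4.2.** The input above is benign by the usual normwise measures. It satisfies $\sigma_1(A)/\sigma_k(A)\le7/5$ and $\|\tilde A-A\|_F\le\eta\|A\|_F$. If $k$ divides $m$, then the uniform, row length, and leverage score distributions of $\tilde A$ coincide.

## 5. Row Selection from the Perturbed Matrix

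### 5.1. Preliminaries

Fix an input, and write $\tilde A_k=\tilde W\tilde\Sigma\tilde V^*$. Let $w_i^*$ denote the $i$-th row of $\tilde W$. We use two bases of $\mathcal R(A)$.

**Lemma 5.1.** *The matrix $Y:=A\tilde V\tilde\Sigma^{-1}$ satisfies $\mathcal R(Y)=\mathcal R(A)$ and $\|Y-\tilde W\|_2\le1/2$. Moreover, $\mathcal R(A)=\mathcal R(\tilde W+Z)$ for some $Z$ with $\tilde W^*Z=0$ and $\|Z\|_2\le3\eta$.*

*Proof.* Weyl's inequality gives $\sigma_k(\tilde A)\ge(1-\eta)\sigma_k(A)$. Since $Y-\tilde W=(A-\tilde A)\tilde V\tilde\Sigma^{-1}$, we obtain
$$
\|Y-\tilde W\|_2\le\tau:=\frac{\eta}{1-\eta}\le\frac12 .
$$
Hence $Y$ has rank $k$ and $\mathcal R(Y)=\mathcal R(A)$. Also $\|(\tilde W^*Y)^{-1}\|_2\le1/(1-\tau)$. We have $Y(\tilde W^*Y)^{-1}=\tilde W+Z$ with
$$
Z=(\mathrm{Id}-\tilde W\tilde W^*)(Y-\tilde W)(\tilde W^*Y)^{-1},
$$
and $\|Z\|_2\le\tau/(1-\tau)=\eta/(1-2\eta)\le3\eta$. ∎

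For a positive semidefinite $k\times k$ matrix $H$, let $\ell(H)$ be the unique number below $\lambda_{\min}(H)$ for which
$$
G(H):=(H-\ell(H)\,\mathrm{Id})^{-1}
$$
has trace $1$. The next lemma is a randomized form of the lower barrier argument of Batson, Spielman, and Srivastava [3]; compare [6, 14]. It is proved in the Appendix.

**Lemma 5.2.** *Let $X_1,\dots,X_s$ be random positive semidefinite $k\times k$ matrices, generated in sequence. Put $H_0=0$ and $H_j=X_1+\dots+X_j$. With $G=G(H_{j-1})$, define*
$$
a_j=\frac{\operatorname{tr}(G^2X_j)}{\operatorname{tr}(G^2)},\qquad b_j=\operatorname{tr}(GX_j),\qquad \xi_j=\frac{a_j}{1+a_j+b_j}.
$$
*Suppose that the conditional mean of each $\xi_j$, given the previous steps, is at least $\mu>0$, and that $s\ge4k/\mu$. Then $\lambda_{\min}(H_s)\ge\mu s/4$ with probability at least $1-e^{-\mu s/8}$.*

### 5.2. Sparse Left Inverses

Put $K_0=6\cdot48^2$.

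**Lemma 5.3.** *For every integer $s$ with $96k\le s\le m$, there is a random $k\times m$ matrix $M$ with at most $s$ nonzero columns, whose law depends only on $\tilde W$ and $s$, such that*
$$
M\tilde W=\mathrm{Id},\qquad\|M\|_2^2\le\frac{192\,m}{s},
$$
*and $\mathbb E\|Mz\|_2^2\le K_0\frac ks\|z\|_2^2$ for each fixed $z$ with $\tilde W^*z=0$.*

*Proof.* We draw $s$ indices in sequence. At step $j$, let $F$ be the set of indices drawn earlier, and let $G=G(H_{j-1})$. Draw $i\in[m]$ with probability
$$
p_i=\frac13\left(\frac{\|Gw_i\|_2^2}{\operatorname{tr}(G^2)}+\frac{\|w_i\|_2^2}{k}+\frac1m\right),
$$
and set
$$
D_j=P_F+\mathbf 1_{\{i\notin F\}}\frac{e_ie_i^*}{p_i},\qquad X_j=\tilde W^*D_j\tilde W .
$$

Conditionally on the previous steps, $\mathbb ED_j=\mathrm{Id}$, so $\mathbb Ea_j=\mathbb Eb_j=1$. The first term of $p_i$ ensures that $a_j\le1+3=4$, and thus $\sqrt{a_j}\ge a_j/2$. By the Cauchy–Schwarz inequality, still conditionally,
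$$
\mathbb E\xi_j\ge\frac{(\mathbb E\sqrt{a_j})^2}{\mathbb E(1+a_j+b_j)}\ge\frac1{12}.
$$
By Lemma 5.2, the event $\mathcal E=\{\lambda_{\min}(H_s)\ge s/48\}$ has probability at least $1-e^{-1}>1/2$.

Let $D=D_1+\dots+D_s$. This diagonal matrix has at most $s$ nonzero entries, each at most $3m+s\le4m$. Let $M$ have the law of $H_s^{-1}\tilde W^*D$ conditioned on $\mathcal E$. Then $M\tilde W=\mathrm{Id}$, and
$$
MM^*=H_s^{-1}\tilde W^*D^2\tilde WH_s^{-1}\preceq4mH_s^{-1}\preceq\frac{192\,m}{s}\,\mathrm{Id}.
$$

Now let $\tilde W^*z=0$. Before conditioning on $\mathcal E$, the vectors $\tilde W^*D_jz$ are martingale differences. Their conditional variances are at most
$$
\sum_{i\notin F}\frac{\|w_i\|_2^2\,|z_i|^2}{p_i}\le3k\|z\|_2^2 .
$$
Hence $\mathbb E\|\tilde W^*Dz\|_2^2\le3ks\|z\|_2^2$. Conditioning on $\mathcal E$ at most doubles this expectation, and $\|H_s^{-1}\|_2\le48/s$ on $\mathcal E$. The last assertion follows. ∎

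### 5.3. Matching Upper Bounds

A left inverse of $\tilde W$ is only an approximate left inverse of $\tilde W+Z$. We correct its error repeatedly with fresh samples, as in the golfing scheme of Gross [8]. The $j$-th correction accounts for the term $\Gamma_j$.

**Theorem 5.4.** *There is a universal constant $K$ for which the following hold.*

(i) *If $d\ge K(k+\eta^2\min\{m,k^2\})$, then some selection rule with budget $d$ gives $\gamma(A,I)^2\le1536\,m/d$ with probability at least $9/10$ on every input.*

(ii) *If $d\ge Kk(1+\log k/\log(1/\eta))$, and $m\ge k^{1+1/L}$ for an integer $L\ge1$, then some selection rule with budget $d$ gives $\gamma(A,I)^2\lesssim_L\frac md\Gamma$ with probability at least $9/10$ on every input.*

*Proof.* Let $s_0,\dots,s_{r-1}\ge96k$ be integers with sum at most $d$, to be specified below. The rule draws independent matrices $M_0,\dots,M_{r-1}$ from Lemma 5.3 with these parameters. It returns the set $I$ of indices at which some $M_j$ has a nonzero column. This uses only $\tilde A$.

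For the analysis, take $Z$ from Lemma 5.1 and define
$$
T_j=-M_jZ,\qquad\Pi_0=\mathrm{Id},\qquad\Pi_j=T_0T_1\cdots T_{j-1},\qquad M=\sum_{j=0}^{r-1}\Pi_jM_j .
$$
The columns of $M$ outside $I$ vanish. Since $M_j(\tilde W+Z)=\mathrm{Id}-T_j$, the sum telescopes:
$$
M(\tilde W+Z)=\mathrm{Id}-\Pi_r .
$$
Note that $\|\tilde W+Z\|_2\le\sqrt2$. If $\|\Pi_r\|_2\le1/2$ and $u=(\tilde W+Z)x$, then
$$
\|u\|_2\le\sqrt2\,\|x\|_2\le2\sqrt2\,\|Mu\|_2\le2\sqrt2\,\|M\|_2\|u(I)\|_2 .
$$
Thus
$$
\|\Pi_r\|_2\le\tfrac12\quad\Longrightarrow\quad\gamma(A,I)^2\le8\|M\|_2^2 .\tag{5.1}
$$

For a fixed $k\times k$ matrix $X$, Lemma 5.3 applies to each column of $ZX$ and gives
$$
\mathbb E\|T_jX\|_F^2\le\frac{9K_0k\eta^2}{s_j}\|X\|_F^2 .
$$
It also gives $\|T_j\|_2^2\le1728\,m\eta^2/s_j$. Using independence to remove the factors of $\Pi_j$ from the left, we obtain
$$
\mathbb E\|\Pi_j\|_F^2\le k\prod_{l<j}\frac{9K_0k\eta^2}{s_l},\qquad\|\Pi_j\|_2^2\le\prod_{l<j}\frac{1728\,m\eta^2}{s_l}.\tag{5.2}
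$$

To prove (i), take $r=1$ and $s_0=d$. By (5.2), $\mathbb E\|\Pi_1\|_2^2\lesssim\eta^2\min\{m,k^2\}/d$. For large $K$ this expectation is at most $1/40$, so $\|\Pi_1\|_2\le1/2$ with probability at least $9/10$. Now apply (5.1) with $\|M\|_2^2\le192\,m/d$.

To prove (ii), take
$$
r=\left\lfloor\frac{d}{72K_0k}\right\rfloor,\qquad s_j=36K_0k+\lfloor2^{-j-2}d\rfloor .
$$
Then $\sum_js_j\le d$ and $s_j\ge2^{-j-2}d$. Each factor in the first product of (5.2) is at most $\eta^2/4\le1/36$. For large $K$, it follows that $\mathbb E\|\Pi_r\|_F^2\le k\eta^{2r}\le1/80$. Therefore $\|\Pi_r\|_2\le1/2$ with probability at least $19/20$.

It remains to bound $\|M\|_2$. Let $j<r$. If $j\le L$, the smaller of the two estimates in (5.2) gives $\mathbb E\|\Pi_j\|_2^2\lesssim_L\Gamma_j$. If $j>L$, the first estimate gives
$$
\mathbb E\|\Pi_j\|_2^2\lesssim_L36^{L-j}\,k\left(\frac{k\eta^2}{d}\right)^L=36^{L-j}\,\Gamma_L ,
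$$
where the equality uses $(m/k)^L\ge k$. In both cases, $\mathbb E\|\Pi_j\|_2^2\lesssim_L36^{-j}\Gamma$. Since $\|M_j\|_2^2\le768\cdot2^jm/d$, we have
$$
\mathbb E\|M\|_2\lesssim_L\sqrt{\frac md\Gamma}\;\sum_{j\ge0}\left(\frac{2}{36}\right)^{j/2}\lesssim\sqrt{\frac md\Gamma}.
$$
By Markov's inequality, $\|M\|_2\le20\,\mathbb E\|M\|_2$ with probability at least $19/20$. An appeal to (5.1) finishes the proof. ∎

**Remark 5.5.** The loss does not occur in the Frobenius norm. Assume only the condition on $d$ in (ii). The first estimate in (5.2) gives $\mathbb E\|\Pi_j\|_F^2\le36^{-j}k$, and hence $\mathbb E\|M\|_F\lesssim\sqrt{km/d}$. If $\|\Pi_r\|_2\le1/2$, then
$$
W_k^*(\tilde W+Z)(\mathrm{Id}-\Pi_r)^{-1}M(:,I)
$$
is a left inverse of $W_{k,I}$. The pseudoinverse is the left inverse of least Frobenius norm, so $\|W_{k,I}^\dagger\|_F^2\lesssim km/d$ with probability at least $9/10$. The matrix $W_0$ shows that this order cannot be improved even without noise.

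### 5.4. Selection with Feedback

Let $y_i^*=A(i,:)\tilde V\tilde\Sigma^{-1}$ be the $i$-th row of the matrix $Y$ in Lemma 5.1. It can be computed as soon as row $i$ of $A$ has been read. The following procedure uses the rows already read to find the directions that are poorly represented, and it uses $\tilde W$ to decide where to look for them.

Start with $H_0=0$ and $F=\emptyset$. For $j=1,\dots,d$, do the following.

1. With $G=G(H_{j-1})$, draw $i\in[m]$ with probability $p_i=\|Gw_i\|_2^2/\operatorname{tr}(G^2)$.
2. If $i\in F$, set $X_j=\sum_{h\in F}y_hy_h^*$. Otherwise, read $A(i,:)$, set $X_j=m\,y_iy_i^*$, and add $i$ to $F$.
3. Set $H_j=H_{j-1}+X_j$.

Return $I=F$.

**Theorem 5.6.** *If $d\ge104k$, then on every input this procedure reads at most $d$ rows of $A$ and gives $\gamma(A,I)^2\le468\,m/d$ with probability at least $1-e^{-d/208}$.*

*Proof.* Condition on the steps before $j$, and put
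$$
\alpha_i=\frac{\|Gy_i\|_2^2}{\operatorname{tr}(G^2)},\qquad\beta_i=y_i^*Gy_i .
$$
Since $\|Y\|_2\le3/2$, both $\sum_i\alpha_i$ and $\sum_i\beta_i$ are at most $9/4$. Since $\|Y^*\tilde W-\mathrm{Id}\|_2\le1/2$,
$$
\sum_i\sqrt{p_i\alpha_i}\ge\frac{\operatorname{Re}\sum_iw_i^*G^2y_i}{\operatorname{tr}(G^2)}=\frac{\operatorname{Re}\operatorname{tr}(G^2Y^*\tilde W)}{\operatorname{tr}(G^2)}\ge\frac12 .\tag{5.3}
$$
Write $p_F,\alpha_F,\beta_F$ for the sums over $F$. In the notation of Lemma 5.2,
$$
\mathbb E\xi_j=\frac{p_F\alpha_F}{1+\alpha_F+\beta_F}+\sum_{i\notin F}\frac{p_i\alpha_i}{1/m+\alpha_i+\beta_i}.
$$
The denominators add up to at most $13/2$, and $\sqrt{p_F\alpha_F}\ge\sum_{i\in F}\sqrt{p_i\alpha_i}$. The Cauchy–Schwarz inequality and (5.3) therefore give $\mathbb E\xi_j\ge(1/2)^2/(13/2)=1/26$.

By Lemma 5.2, $\lambda_{\min}(H_d)\ge d/104$ with the stated probability. Each selected row has total weight at most $m+d\le2m$ in $H_d$, so $H_d\preceq2m\,Y(I,:)^*Y(I,:)$. Thus $\sigma_k(Y(I,:))^2\ge d/(208m)$, and
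$$
\gamma(A,I)^2\le\frac{\|Y\|_2^2}{\sigma_k(Y(I,:))^2}\le\frac{468\,m}{d}.\qquad∎
$$

## 6. Consequences for CUR Decompositions and Approximations

In this section $m=n\ge k^{1+1/L}$ for an integer $L\ge1$. A rule now returns a pair $(I,J)$ with $|I|,|J|\le d$, and the two sets may be dependent.

### 6.1. The Constant in the Perturbation Bound

The first order part of the estimate in [9, Theorem 5.8] contains the product $\|W_{k,I}^\dagger\|\,\|V_{k,J}^\dagger\|$, as does its refinement in [11, Theorem 4.6]. The two factors can be forced to be large simultaneously.

**Corollary 6.1.** *Every rule has an input on which $\gamma(A,I)\gamma(A^*,J)\gtrsim_L\frac nd\Gamma$ with probability at least $1/2$. If $d$ is as in Theorem 5.4(ii), then some rule gives $\gamma(A,I)\gamma(A^*,J)\lesssim_L\frac nd\Gamma$ with probability at least $4/5$ on every input.*

*Proof.* For the upper bound, apply Theorem 5.4(ii) to $\tilde A$ and to $\tilde A^*$.

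For the lower bound, run the rule on $\tilde A=W_0W_0^*$. Apply Theorem 4.1 separately to the laws of $I$ and $J$, with noise level $\eta/2$ and an index $j\le L$ that maximizes $\Gamma_j$. This yields matrices $Z_1,Z_2$ of norm at most $\eta/4$. For $A=(W_0+Z_1)(W_0+Z_2)^*$,
$$
\|\tilde A-A\|_2\le\frac\eta2+\frac{\eta^2}{16}\le\eta\left(\frac{11}{12}\right)^2\le\eta\,\sigma_k(A).
$$
The ranges of $A$ and $A^*$ are those of $W_0+Z_1$ and $W_0+Z_2$. Halving $\eta$ changes $\Gamma_j$ by a factor of at most $4^L$, so a union bound completes the proof. ∎

Corollary 6.1 limits the constants in these perturbation estimates. It is not a lower bound on the error of an approximation built from the entries of $\tilde A$ itself. When the indices are transferred to another matrix, however, the error is affected as well.

### 6.2. Spectral Error with an Arbitrary Middle Matrix

**Corollary 6.2.** *Let $d<n$. Consider matrices $B\in\mathbb K^{n\times n}$ with $\sigma_k(B)>\sigma_{k+1}(B)>0$ such that $(B_k,\tilde A)$ is an input. Let $(I,J)$ be selected from $\tilde A$, and put $C=B(:,J)$ and $R=B(I,:)$.*

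(i) *For every rule there are such $B$ and $\tilde A$ for which, with probability at least $3/4$,*
$$
\min_X\|B-CXR\|_2\gtrsim_L\sqrt{\frac nd\Gamma}\;\sigma_{k+1}(B).
$$

(ii) *If $d$ is as in Theorem 5.4(ii), then some rule gives, for all such $B$ and $\tilde A$ and with probability at least $4/5$,*
$$
\|B-CC^\dagger BR^\dagger R\|_2\lesssim_L\sqrt{\frac nd\Gamma}\;\sigma_{k+1}(B).
$$

*Proof.* For (i), Theorem 4.1 provides an input $(A,\tilde A)$ and a number $g\gtrsim_L\sqrt{n\Gamma/d}$ such that $\gamma(A,I)\ge g$ with probability at least $3/4$. Let $W_\perp$ and $V_\perp$ complete $W_k$ and $V_k$ to unitary matrices. Set
$$
B=A+\varepsilon W_\perp V_\perp^*,\qquad\varepsilon=\frac{\sigma_k(A)}{g+2}.
$$
Then $B_k=A$ and $\sigma_{k+1}(B)=\sigma_n(B)=\varepsilon$.

Every nonzero $v$ with $Rv=0$ satisfies $\|B-CXR\|_2\ge\|Bv\|_2/\|v\|_2$. Such a vector exists because $d<n$. The error is therefore at least $\varepsilon$, which suffices if $g\le3$.

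If $g>3$ and $\gamma(A,I)\ge g$, choose a unit vector $u\in\mathcal R(A)$ with $\|u(I)\|_2\le1/g$. Let $v=B^{-1}(u-P_Iu)$. Then $Rv=0$, $\|Bv\|_2\ge2/3$, and
$$
\|v\|_2\le\frac1{\sigma_k(A)}+\frac1{g\varepsilon}\le\frac2{g\varepsilon}.
$$
Thus the error is at least $g\varepsilon/3$.

For (ii), apply Theorem 5.4(ii) to $\tilde A$ and $\tilde A^*$, and argue as in [19]. Write $B_k=W_k\Sigma_kV_k^*$, suppose that $\gamma(B_k,I)$ is finite, and put $Q=W_kW_{k,I}^\dagger\,\mathrm{Id}(I,:)$. Then $\|Q\|_2=\gamma(B_k,I)$, $QB_k=B_k$, and $QB(\mathrm{Id}-R^\dagger R)=0$. Consequently,
$$
B(\mathrm{Id}-R^\dagger R)=(\mathrm{Id}-Q)(B-B_k)(\mathrm{Id}-R^\dagger R),
$$
which has norm at most $2\gamma(B_k,I)\sigma_{k+1}(B)$. The same argument applies to the columns. The result now follows from
$$
B-CC^\dagger BR^\dagger R=(\mathrm{Id}-CC^\dagger)B+CC^\dagger B(\mathrm{Id}-R^\dagger R).\qquad∎
$$

## 7. Survey of Related Work

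### 7.1. Selection With and Without Noise

For a known matrix, the order $\sqrt{m/d}$ is due to Boutsidis, Drineas, and Magdon-Ismail [4] for the spectral error, and to Avron and Boutsidis [2] for the norm of the pseudoinverse. Our lower bounds exceed this order by the factor $\sqrt\Gamma$, which is the cost of seeing only $\tilde A$.

The earlier guarantees for perturbed matrices that we know of are of two kinds. The randomized ones [9, Theorem 6.4], [10, Corollaries 5.9 and 6.2] require each sampling probability to dominate a multiple of the corresponding row length or leverage score probability of $A$. A normwise bound on the noise does not imply such a comparison.

The deterministic ones transfer information from the perturbed singular vectors to the true ones. Examples are the analysis of DEIM in [10, Proposition 5.11], the principal angle estimates of Armstrong, Buzali, and Damle [1], and the noise budget of Huang [13, Proposition F.1]. A transfer by Weyl's inequality needs the subspace error to be below the smallest singular value of the selected rows, which in the worst case means $d\gtrsim\eta^2m$. Theorem 1 shows that, for the purpose of attaining the noiseless order, no rule improves on this requirement when $m\le k^2$. For taller matrices it can be relaxed to $d\gtrsim k+\eta^2k^2$, and no further. We have not found an earlier lower bound on conditioning that grows with the noise and applies to every selection rule.

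### 7.2. Sources of the Techniques

The block matrix $W_0$ is a standard example for sampling lower bounds; see Rudelson and Vershynin [18, Proposition 3.9]. Appending equal small singular values, as in Corollary 6.2, is also a familiar device [4].

Lemma 5.3 is a variant of the randomized least squares constructions of Chen and Price [5] and of Chkifa and Dolbeault [6], which build on [3, 14]. Its treatment of previously drawn indices is that of Raj's estimator [17]. The telescoping in Theorem 5.4 comes from [8].

The contributions here are the layered perturbation of Section 4, its match with the two estimates (5.2), and the observation (5.3) that a barrier for the unknown subspace can be advanced using probabilities from the known one.

We have not determined the optimal order below the threshold when $m=k^{1+o(1)}$, nor how few rounds of feedback suffice for the conclusion of Theorem 5.6.

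## Appendix A. Proof of Lemma 5.2

We first show that $\delta:=\ell(H_j)-\ell(H_{j-1})$ is at least $\xi_j$. Write
$$
G=G(H_{j-1}),\qquad G'=(G^{-1}+X_j)^{-1},\qquad S=G^{1/2}X_jG^{1/2}.
$$
Since $0\preceq S\preceq b_j\,\mathrm{Id}$,
$$
G-G'=G^{1/2}S(\mathrm{Id}+S)^{-1}G^{1/2}\succeq\frac{GX_jG}{1+b_j}.
$$
Taking traces gives
$$
1-\operatorname{tr}G'\ge\frac{a_j}{1+b_j}\operatorname{tr}(G^2).\tag{A.1}
$$
In particular $\operatorname{tr}G'\le1$, so $\delta\ge0$. If $\delta\ge1$, then $\delta\ge\xi_j$ is immediate.

Suppose that $\delta<1$, and let $g_1,\dots,g_k\in(0,1]$ be the eigenvalues of $G'$. The eigenvalues of $G(H_j)$ are $g_i/(1-\delta g_i)$, and they sum to $1$. Since $0\preceq G'\preceq G$,
$$
1-\operatorname{tr}G'=\sum_i\frac{\delta g_i^2}{1-\delta g_i}\le\frac{\delta}{1-\delta}\operatorname{tr}(G^2).
$$
Comparison with (A.1) gives $\delta/(1-\delta)\ge a_j/(1+b_j)$, that is, $\delta\ge\xi_j$.

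Because $\ell(H_0)=-k$, it follows that $\lambda_{\min}(H_s)>-k+\sum_j\xi_j$. For $\xi\in[0,1]$, convexity gives $e^{-\xi}\le1-(1-e^{-1})\xi$. Conditioning successively, we obtain
$$
\mathbb E\exp\Big(-\sum_j\xi_j\Big)\le\exp\big(-(1-e^{-1})\mu s\big).
$$
By Markov's inequality,
$$
\mathbb P\Big(\sum_j\xi_j\le\frac{\mu s}2\Big)\le\exp\big(-(\tfrac12-e^{-1})\mu s\big)\le e^{-\mu s/8}.
$$
Outside this event, $\lambda_{\min}(H_s)\ge\mu s/2-k\ge\mu s/4$. ∎
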